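\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Hy}{\mathbb H}

\begin{document}
\title{The sharp volume ratio inequality on the sphere\\ and its failure on the hyperbolic space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we prove that Ball's volume ratio inequality holds on the sphere, with the Euclidean constant, in every dimension $n\geq2$. Namely, each spherical convex body lying in an open hemisphere contains a spherical ellipsoid such that the ratio of their volumes is smaller than the volume ratio of the Euclidean simplex. For centrally symmetric bodies the simplex can be replaced by the cube. Both constants are best possible. More generally, a quadratic form assigns a volume to each proper cone on which it is positive, and we show that Ball's inequality holds for all these cones if and only if the form is positive semidefinite. On the hyperbolic space the volume ratio is unbounded.
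\end{abstract}

\section{Introduction}

Replacing a convex set by a set defined by one quadratic inequality is a basic device in optimization and in convex geometry, which goes back to John \cite{John}. In the Euclidean space its exact cost in volume was found by Ball \cite{Ball89,Ball91}. Every convex body $K\subseteq\R^n$ contains an ellipsoid $E$ with $\vol K\leq\beta_n\vol E$, and with $\vol K\leq\sigma_n\vol E$ if $K$ is centrally symmetric, where
\begin{equation}\label{eq:const}
\beta_n:=\frac{n^{n/2}(n+1)^{(n+1)/2}}{n!\,\kappa_n},\qquad \sigma_n:=\frac{2^n}{\kappa_n},
\end{equation}
and $\kappa_n$ is the volume of the unit ball. Equality holds for the simplex and for the cube, respectively.

Ferreira, N\'emeth and Zhu \cite{FNZ} studied convex sets and quadratic functions on the hyperbolic space $\Hy^n$. They identified the convex sets with convex cones, and proved that a quadratic form is hyperbolically convex exactly when it is nonnegative on the boundary of the Lorentz cone. In particular, the ellipsoids of $\Hy^n$ are sublevel sets of hyperbolically convex quadratic functions. They also proposed to compare the sets which one cone cuts from $\Hy^n$ and from the sphere $\Sp^n$. This leads to the question of how much of a convex set can be captured by one quadratic inequality, and how the answer depends on the sign of the curvature.

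Extremal ellipses in the elliptic and hyperbolic planes were studied by Weber and Schr\"ocker \cite{WSe,WSh}. They gave sufficient conditions for the uniqueness of a minimal enclosing ellipse, and listed inscribed quadrics and higher dimensions as open topics. Seeger and Torki \cite{ST} proved a L\"owner--John theorem for proper cones, measuring an ellipsoidal cone by the Euclidean volume of a truncation instead of by its solid angle. For a rotation invariant Gaussian weight, extremal properties of the cube and the simplex in John or L\"owner position can be found in \cite{SS,Barthe}. We are not aware of an earlier sharp bound for the ratio of spherical volumes.

The aim of this paper is to prove such a bound. We show that, for $n\geq2$, every convex body $\mathcal K$ in an open hemisphere of $\Sp^n$ contains a spherical ellipsoid $\mathcal E$ with
\begin{equation}\label{eq:main}
\vol_{\Sp^n}(\mathcal K)<\beta_n\vol_{\Sp^n}(\mathcal E),
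\end{equation}
and that $\beta_n$ can be replaced by $\sigma_n$ if $\mathcal K$ is centrally symmetric. Thus, every proper cone in $\R^{n+1}$ contains a linear image of the Lorentz cone which has more than $1/\beta_n$ of its solid angle. The constants cannot be lowered. We obtain \eqref{eq:main} as a special case of a characterization of the quadratic forms whose associated volume satisfies Ball's inequality. We also show that on $\Hy^n$, $n\geq2$, no constant works.

If the largest ellipsoid in $\mathcal K$ is a cap, then \eqref{eq:main} follows from Ball's theorem, because in the central projection the spherical density is larger inside the cap than outside it. For an elongated ellipsoid this comparison is false, and we argue differently. We maximize the ratio over all cones and all positive semidefinite forms. A maximizer is a polytope whose facets touch the ellipsoid at their weighted centroids, a condition familiar from \cite{Klee}. Moreover, a certain weighted second moment is the same for the polytope and for the ellipsoid. Our main step shows that these two properties are incompatible unless the form has rank one, which is the Euclidean case. It rests on a convex subsolution of an equation which is elliptic inside the ellipsoid and changes type outside it. The construction is inspired by the convexity principles for elliptic and parabolic equations in \cite{Korevaar,ALL,JT}.

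The paper is organized as follows. Section~\ref{sec:not} collects the notation and the quoted results. In Section~\ref{sec:pairs} we define the volume ratio of a cone with respect to a quadratic form, and in Section~\ref{sec:ell} we describe the maximal ellipsoid. Section~\ref{sec:cf} contains the main step, an inequality for the averages of convex functions. In Section~\ref{sec:main} we prove the volume ratio inequality, and in Section~\ref{sec:hyp} we treat the hyperbolic space. Some final remarks are made in Section~\ref{sec:fr}.

\subsection{Notation and Basic Results}\label{sec:not}

We write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm, $B$ for the closed unit ball of $\R^n$, and ${\rm I}$ for the identity matrix. A \emph{convex body} is a compact convex set with nonempty interior, and an \emph{ellipsoid} of $\R^n$ is an invertible affine image of $B$. We put $\beta_0=\sigma_0=1$ and note that $\beta_1=\sigma_1=1$. For $n\geq2$ we have $\kappa_n<2\kappa_{n-1}$ and
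\[
\frac{\beta_n\kappa_n}{\beta_{n-1}\kappa_{n-1}}=\frac{n+1}{n}\Big(\frac{n+1}{n-1}\Big)^{(n-1)/2}>2.
\]
Hence,
\begin{equation}\label{eq:mono}
\beta_k<\beta_n,\qquad \sigma_k<\sigma_n,\qquad \text{for } 0\leq k<n,\ n\geq2.
\end{equation}
Besides Ball's theorem, stated above, we use the following two results. The first one is due to Pr\'ekopa \cite{Prekopa}.

\begin{lemma}\label{le:prek}
If $F:\R^n\times\R^n\to[0,\infty)$ is log-concave, then so is $s\mapsto\int F(s,y)\,dy$.
\end{lemma}

The second one is Alexandrov's theorem, together with the standard properties of mollification, see \cite[Sections 6.3 and 6.4]{EG}.

\begin{lemma}\label{le:alex}
Let $\Phi:\R^n\to\R$ be convex. Its distributional Hessian is a locally finite matrix-valued measure. At almost every point $\Phi$ has a second order Taylor expansion, whose Hessian is the density of the absolutely continuous part of this measure. The standard mollifications $\Phi_\delta$ are smooth and convex, and their gradients and Hessians converge almost everywhere to the pointwise gradient and Hessian of $\Phi$ as $\delta\to0$.
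\end{lemma}

\section{Basic Results About Cones and Quadratic Forms}\label{sec:pairs}

In this section we put the Euclidean, spherical and hyperbolic volumes in a common setting. A cone $\mathcal C\subseteq\R^{n+1}$ is \emph{proper} if it is closed, convex, pointed and has nonempty interior. For a convex body $K\subseteq\R^n$ let $\cone(K):=\{t(x,1):x\in K,\ t\geq0\}$. The \emph{Lorentz cone} is $\mathcal L:=\cone(B)$, and its invertible linear images are the \emph{ellipsoidal cones}. The ellipsoidal cones contained in $\cone(K)$ are the cones over the ellipsoids contained in $K$. We put ${\rm J}:=\diag(1,\ldots,1,-1)$ and $\Hy^n:=\{p\in\mathcal L:p^\top{\rm J}p=-1\}$.

The \emph{convex bodies} and the \emph{ellipsoids} of $\Sp^n$ are its intersections with proper and with ellipsoidal cones, respectively. Thus, they lie in open hemispheres. Those of $\Hy^n$ are defined in the same way, using the cones whose nonzero vectors are interior to $\mathcal L$.

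\begin{definition}
Let $\mathcal C\subseteq\R^{n+1}$ be a proper cone and $A$ a symmetric matrix. The pair $(\mathcal C,A)$ is \emph{admissible} if $p^\top Ap>0$ for all $p\in\mathcal C\setminus\{0\}$. Its \emph{volume} and its \emph{volume ratio} are
\[
V_A(\mathcal C):=(n+1)\vol_{n+1}\{p\in\mathcal C:p^\top Ap\leq1\},\qquad
R(\mathcal C,A):=\frac{V_A(\mathcal C)}{\max_{\mathcal E}V_A(\mathcal E)},
\]
where the maximum is taken over the ellipsoidal cones $\mathcal E\subseteq\mathcal C$.
\end{definition}

Writing $f(p):=p^\top Ap$ and integrating along rays, we obtain
\begin{equation}\label{eq:chart}
V_A(\cone(K))=\int_K f(x,1)^{-(n+1)/2}\,dx.
\end{equation}
The number $V_{\rm I}(\mathcal C)$ is the spherical volume of $\mathcal C\cap\Sp^n$, and $V_{-{\rm J}}(\mathcal C)$ is the hyperbolic volume of $\mathcal C\cap\Hy^n$ if $\mathcal C\subseteq\mathcal L$. The rank one form $f(p)=p_{n+1}^2$ gives the Euclidean volume of $K$.

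We call the pairs $(\mathcal C,A)$ and $(T^{-1}\mathcal C,\lambda T^\top AT)$ \emph{equivalent}, where $T$ is invertible and $\lambda>0$. Equivalent pairs have the same volume ratio. Every proper cone is a linear image of some $\cone(K)$, so \eqref{eq:chart} and compactness show that the maximum in the definition is attained.

For a symmetric $n\times n$ matrix $D$ we abbreviate the pair $(\cone(K),\diag(D,1))$ to $(K,D)$, and we put
\[
h(x):=1+x^\top Dx,\qquad \rho:=h^{-(n+1)/2},\qquad \mu_D(K):=\int_K\rho\,dx.
\]
Then $R(K,D)=\mu_D(K)/\max_E\mu_D(E)$, where $E$ runs over the ellipsoids in $K$. An ellipsoid attaining this maximum is called \emph{maximal}. A pair is \emph{symmetric} if it is equivalent to some $(K,D)$ with $K=-K$. For example, if $\mathcal C\cap\Sp^n$ is centrally symmetric, then rotating its center to the last unit vector shows that $(\mathcal C,{\rm I})$ is symmetric.

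\begin{lemma}\label{le:pos}
Let $(\mathcal C,A)$ be admissible. Assume that $A$ is positive definite, or that $A$ is positive semidefinite and the pair is symmetric. Then the pair is equivalent to some $(K,D)$ with $D$ diagonal and positive semidefinite and $B\subseteq K\subseteq n^{3/2}B$. In the symmetric case we can take $K=-K$.
\end{lemma}
\begin{proof}
First we find an equivalent pair $(K,D)$ such that the centroid of $K$ is $0$. In the symmetric case this holds by definition. In the other case we may assume that $A={\rm I}$. The function $y\mapsto\int_{\mathcal C}e^{-y\cdot p}dp$ is smooth in the interior of the dual cone and tends to infinity at its boundary, see \cite[Section I.3]{FK}. Hence, it has a minimizer $o$ among the unit vectors of this interior, and $\int_{\mathcal C}p\,e^{-o\cdot p}dp$ is parallel to $o$. After rotating $o$ to the last unit vector we have $\mathcal C=\cone(K)$ and $\int_Kx\,dx=0$.

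Since its centroid is $0$, we have $K\subseteq nK_0$, where $K_0:=K\cap(-K)$. By John's theorem \cite{John}, a linear change of variables in $\R^n$ gives $B\subseteq K_0\subseteq\sqrt nB$. A rotation then makes $D$ diagonal.
\end{proof}

\section{The Maximal Ellipsoid}\label{sec:ell}

In this section we prove the weighted versions of John's contact condition and uniqueness statement, which we need only as tools. Let $D$ be diagonal and positive semidefinite, and define
\[
W=\diag(w_1,\ldots,w_n):=\int_{\Sp^{n-1}}\theta\theta^\top\rho(\theta)\,d\theta\Big/\int_{\Sp^{n-1}}\rho(\theta)\,d\theta.
\]
This matrix is diagonal because $\rho$ is even in each variable. It is positive definite and has trace one. We consider finite systems of distinct unit vectors $u_j$ and numbers $c_j>0$ such that
\begin{equation}\label{eq:john}
\sum_jc_ju_j=0,\qquad\sum_jc_ju_ju_j^\top=W.
\end{equation}
Taking traces gives $\sum_jc_j=1$.

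\begin{lemma}\label{le:john}
The following statements hold:
\begin{enumerate}
\item[(i)] If $B$ is a maximal ellipsoid of $(K,D)$, then \eqref{eq:john} holds for some system of at most $n(n+3)/2$ points $u_j\in\partial K\cap\Sp^{n-1}$;
\item[(ii)] If \eqref{eq:john} holds, then $P:=\{x:u_j\cdot x\leq1\text{ for all }j\}$ is bounded, and $B$ is the unique maximal ellipsoid of $(P,D)$.
\end{enumerate}
\end{lemma}
\begin{proof}
To prove (i), let $Z:=\partial K\cap\Sp^{n-1}$ and assume that $(W,0)$ is not in the convex hull of $\{(uu^\top,u):u\in Z\}$. All the matrices involved have trace one. Thus, separation gives a symmetric matrix $S$ and a vector $z$ with
\[
u^\top Su+z\cdot u<0\quad\text{for all }u\in Z,\qquad \tr(SW)>0.
\]
On $\Sp^{n-1}$, the support function of $E_t:=tz+({\rm I}+tS)B$ is $1+t(\theta^\top S\theta+z\cdot\theta)+O(t^2)$. That of $K$ is at least $1$, with equality only on $Z$. Hence, $E_t\subseteq K$ for small $t>0$. The derivative of $\mu_D(E_t)$ at $0$ is $\int(\theta^\top S\theta+z\cdot\theta)\rho(\theta)\,d\theta$, a positive multiple of $\tr(SW)$. This contradicts the maximality of $B$. The bound on the number of points follows from Carath\'eodory's theorem.

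We proceed to prove (ii). If $u_j\cdot x\leq0$ for all $j$, then \eqref{eq:john} gives first $u_j\cdot x=0$ for all $j$ and then $x=0$. Thus, $P$ is bounded. Write an ellipsoid in $P$ as $E=z+MB$, where $M$ is lower triangular with positive diagonal entries $m_i$. Summing the inequalities $u_j\cdot(z+Mu_j)\leq1$ with the weights $c_j$, we obtain
\begin{equation}\label{eq:trace}
\sum_iw_im_i\leq1.
\end{equation}
Steiner symmetrizations along the axes $x_n,x_{n-1},\ldots,x_1$, in this order, turn $E$ into $\diag(m_i)B$. They do not decrease $\mu_D$, because $\rho$ is a nonincreasing function of each $|x_i|$. Next, as in \cite{CFM}, we substitute $x_i=e^{y_i}$ in the positive orthant. With $D=\diag(d_i)$ this gives
\[
\mu_D(\diag(e^{s_i})B)=2^n\int_{\sum_i e^{2(y_i-s_i)}\leq1}e^{\sum_iy_i}\Big(1+\sum_id_ie^{2y_i}\Big)^{-(n+1)/2}dy.
\]
By Lemma~\ref{le:prek}, the logarithm of this expression is concave in $s$. Its gradient at $0$ is $\lambda(w_1,\ldots,w_n)$ for some $\lambda>0$. Therefore, by \eqref{eq:trace},
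\[
\log\frac{\mu_D(E)}{\mu_D(B)}\leq\lambda\sum_iw_i\log m_i\leq\lambda\sum_iw_i(m_i-1)\leq0.
\]
If $\mu_D(E)=\mu_D(B)$, then all $m_i=1$ and $u_j\cdot(z+Mu_j)=1$ for all $j$. In this case $u_j$ maximizes $y\mapsto u_j\cdot My$ on $B$, so it is an eigenvector of $M^\top$. The only eigenvalue of $M$ is $1$ and the $u_j$ span $\R^n$. Hence, $M={\rm I}$, and then $z=0$.
\end{proof}

\begin{proposition}\label{pr:normal}
Every admissible pair $(\mathcal C,A)$ with $A$ positive semidefinite is equivalent to some $(K,D)$ such that $D$ is diagonal and positive semidefinite and $B\subseteq K\subseteq P$, where $P$ is as in Lemma~\ref{le:john}(ii). In particular, the maximal ellipsoid is unique. If the pair is symmetric, then we can take $K=-K$ and $P=-P$.
\end{proposition}
\begin{proof}
We may assume that $\mathcal L$ is an ellipsoidal cone of maximal volume in $\mathcal C$. The quadratic function $f(p)=p^\top Ap$ is positive on $\mathcal L\setminus\{0\}$, so it attains a positive minimum on $\Hy^n$. By a Lorentz transformation and a scaling, we may assume that the minimum is $1$ and is attained at the last unit vector. The first order condition gives $A=\diag(D,1)$, and a rotation makes $D$ diagonal.

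Let $K:=\{x:(x,1)\in\mathcal C\}$ and apply Lemma~\ref{le:john}(i) to $K\cap2B$. Each $(u_j,1)$ is a boundary point of both $\mathcal C$ and $\mathcal L$. Thus, $u_j\cdot x\leq t$ for all $(x,t)\in\mathcal C$. By \eqref{eq:john}, these inequalities imply that $t>0$ unless $(x,t)=0$. Hence, $\mathcal C=\cone(K)$ and $K\subseteq P$. The uniqueness follows from Lemma~\ref{le:john}(ii).

Finally, let the pair be $(K,D)$ with $K=-K$. By uniqueness, the maximal ellipsoid is centered at $0$. A linear change of variables in $\R^n$ takes it to $B$ and makes $D$ diagonal. It remains to apply Lemma~\ref{le:john}(i) and to split each weight $c_j$ equally between $u_j$ and $-u_j$.
\end{proof}

\section{Convex Functions on Balanced Polytopes}\label{sec:cf}

In this section we compare the averages of a convex function over $B$ and over certain circumscribed polytopes. Throughout it, $D=\diag(d_i)$ is positive semidefinite, and averages are taken with respect to the measure $d\nu:=h^{-1}\rho\,dx$.

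\begin{definition}
Let $P=\{x:u_j\cdot x\leq1\text{ for all }j\}$ be a polytope, where the $u_j$ are distinct unit vectors, and let $F_j$ be its facet with normal $u_j$. We say that $P$ is \emph{balanced} if
\[
\int_{F_j}(x-u_j)\rho(x)\,dS(x)=0\qquad\text{for all }j.
\]
\end{definition}

We put $\Pi(x):={\rm I}-xx^\top$ and $\Lambda:=(n+1)({\rm I}+D)$, and we define the operator
\begin{equation}\label{eq:L}
L\psi(x):=h(x)\tr\big(\Pi(x)\nabla^2\psi(x)\big)-\Lambda x\cdot\nabla\psi(x).
\end{equation}
The matrix $\Pi(x)$ is positive semidefinite only for $x\in B$. Direct calculations give
\begin{equation}\label{eq:calc}
\dv(\Pi\nabla\psi)=\tr(\Pi\nabla^2\psi)-(n+1)x\cdot\nabla\psi,\qquad
\Pi\nabla\log\rho=(n+1)x-\frac{\Lambda x}{h}.
\end{equation}
Consequently, $\dv(\rho\,\Pi\nabla\psi)=h^{-1}\rho\,L\psi$.

\begin{lemma}\label{le:div}
Let $P$ be balanced and let $\psi:\R^n\to\R$ be smooth. Then $\int_BL\psi\,d\nu=0$ and
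\begin{equation}\label{eq:flux}
\int_PL\psi\,d\nu=-\sum_j\int_{F_j}\big(\nabla\psi(x)-\nabla\psi(u_j)\big)\cdot(x-u_j)\,\rho(x)\,dS(x).
\end{equation}
In particular, $\int_PL\psi\,d\nu\leq0$ if $\psi$ is convex.
\end{lemma}
\begin{proof}
We apply the divergence theorem to $\rho\,\Pi\nabla\psi$. On $\partial B$ we have $\Pi(x)x=0$, and on $F_j$ we have $\Pi(x)u_j=u_j-x$. Since $P$ is balanced, subtracting the constant vector $\nabla\psi(u_j)$ does not change the integral over $F_j$.
\end{proof}

\subsection{Construction of a Convex Subsolution}

We first solve the equation $L\varphi=g$ on the ball.

\begin{lemma}\label{le:poisson}
Let $g:\R^n\to\R$ be smooth with $\int_Bg\,d\nu=0$. Then there is a function $\varphi$, smooth on $B$ up to the boundary, such that $L\varphi=g$ on $B$.
\end{lemma}
\begin{proof}
We regard the functions of $x\in B$ as functions on the sphere $\Sp^{n+1}=\{(x,z)\in\R^n\times\R^2:|x|^2+|z|^2=1\}$. The spherical Laplacian of such a function $\psi$ is $\tr(\Pi\nabla^2\psi)-(n+1)x\cdot\nabla\psi$, and the inner product of two spherical gradients is $\nabla\psi_1^\top\Pi\nabla\psi_2$. Thus, by \eqref{eq:calc}, the equation $L\varphi=g$ reads
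\[
\dv_{\Sp^{n+1}}(\rho\,\nabla_{\Sp^{n+1}}\varphi)=h^{-1}\rho g.
\]
The projection $(x,z)\mapsto x$ takes the uniform measure of $\Sp^{n+1}$ to the uniform measure of $B$, so the right hand side has integral zero. Therefore, this elliptic equation on a closed manifold has a smooth solution. By averaging, we may assume that it is invariant under the rotations of $z$, that is, it is a function of $x$. Near $\partial B$ it is a smooth function of $(x/|x|,z)$ which is radial in $z$. By Whitney's theorem on even functions \cite{Whitney}, it is a smooth function of $x/|x|$ and $|z|^2=1-|x|^2$.
\end{proof}

The next proposition shows that, for concave $g$, the envelope of the tangent planes of $\varphi$ is a subsolution, also in the region where $L$ is not elliptic.

\begin{proposition}\label{pr:sub}
Let $g$ and $\varphi$ be as in Lemma~\ref{le:poisson}, and assume that $g$ is strictly concave on an open ball $\Omega\supset B$. Define the convex function
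\[
\Phi(x):=\max_{y\in B}\ell(x,y),\qquad \ell(x,y):=\varphi(y)+\nabla\varphi(y)\cdot(x-y),\qquad x\in\R^n.
\]
Then $L\Phi\geq g$ on $\Omega$ in the sense of distributions.
\end{proposition}
\begin{proof}
We divide the proof into four steps.

\emph{Step 1: a pointwise inequality.} Let $x\in\Omega$ be a point where $\Phi$ has a second order expansion, with Hessian $G$. Let $y\in B$ be a maximizer of $\ell(x,\cdot)$, so that $\nabla\Phi(x)=\nabla\varphi(y)$. Put $e:=x-y$ and $H:=\nabla^2\varphi(y)$, and let $H'$ be the derivative of $\nabla^2\varphi$ at $y$ in the direction $e$. Define the symmetric matrix $G_0$ by
\[
\xi^\top G_0\xi:=\min_{\tau\in\R}(\xi+\tau e)^\top G(\xi+\tau e).
\]
Both $G_0$ and $G-G_0$ are positive semidefinite, and $G_0e=0$. We claim that
\begin{equation}\label{eq:key}
h(x)\tr(\Pi(x)G_0)-\Lambda x\cdot\nabla\Phi(x)\geq g(y)+\nabla g(y)\cdot e\geq g(x),
\end{equation}
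where the second inequality is strict if $y\neq x$. That inequality is the strict concavity of $g$, so only the first one needs a proof.

Since $\nabla_y\ell(x,y)=He$, the optimality of $y$ gives
\begin{equation}\label{eq:kkt}
He=sy,\qquad s\geq0,\qquad s(1-|y|^2)=0.
\end{equation}
Choose a point of $\Sp^{n+1}$ above $y$ and an orthonormal basis of the tangent space at this point. Let $\eta_1,\ldots,\eta_{n+1}$ be the projections of the basis vectors to $\R^n$. Then $\sum_k\eta_k\eta_k^\top=\Pi(y)$, and the curves $y_k(t):=y\cos t+\eta_k\sin t$ stay in $B$. By \eqref{eq:kkt} we have $\Pi(y)He=0$, and hence $\eta_k^\top He=0$ for all $k$.

For each $\xi\in\R^n$ we have $\Phi(x+t\xi)\geq\ell(x+t\xi,y_k(t))$, with equality at $t=0$. Comparing the second order terms and using $y^\top He=s$, we obtain
\[
\xi^\top G\xi\geq\eta_k^\top(H'-H)\eta_k+2\xi^\top H\eta_k-s.
\]
Now take $\xi=\alpha\eta_k+\tau e$, where $\alpha\in\R$. The right hand side does not depend on $\tau$. Minimizing over $\tau$ and summing over $k$ yields
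\begin{equation}\label{eq:second}
\alpha^2\tr(\Pi(y)G_0)\geq\tr(\Pi(y)H')+(2\alpha-1)\tr(\Pi(y)H)-(n+1)s.
\end{equation}
On the other hand, we add the equation $L\varphi=g$ at $y$ to its derivative in the direction $e$. With $h':=2y^\top De$, the result is
\[
h(y)\tr(\Pi(y)H')+(h(y)+h')\tr(\Pi(y)H)-\Lambda x\cdot\nabla\varphi(y)
=g(y)+\nabla g(y)\cdot e+2h(y)y^\top He+\Lambda y\cdot He.
\]
By \eqref{eq:kkt}, the last two terms add up to $(n+3)h(y)s$. We choose
\[
\alpha:=1+\frac{h'}{2h(y)}=\frac{1+x^\top Dy}{h(y)},
\]
so that $h(y)(2\alpha-1)=h(y)+h'$. Multiplying \eqref{eq:second} by $h(y)$, we conclude that
\begin{equation}\label{eq:third}
h(y)\alpha^2\tr(\Pi(y)G_0)-\Lambda x\cdot\nabla\Phi(x)\geq g(y)+\nabla g(y)\cdot e+2h(y)s.
\end{equation}
Since $D$ is positive semidefinite, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
h(y)\alpha^2=\frac{(1+x^\top Dy)^2}{1+y^\top Dy}\leq h(x).
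\end{equation}
Moreover, $G_0e=0$ implies $\tr(\Pi(x)G_0)=\tr(\Pi(y)G_0)\geq0$. As $s\geq0$, \eqref{eq:key} follows from \eqref{eq:third} and \eqref{eq:cs}.

\emph{Step 2: $\Phi=\varphi$ on $B$.} Denote by $L_{\rm pt}\Phi$ the expression \eqref{eq:L} formed with the pointwise derivatives of $\Phi$. For $x\in B$ we have $\tr(\Pi(x)(G-G_0))\geq0$. Thus, \eqref{eq:key} gives $L_{\rm pt}\Phi\geq g$ almost everywhere in $B$, with strict inequality where $y\neq x$. The function $\Phi$ is convex and Lipschitz, so the functions $L\Phi_\delta$ are uniformly bounded from below on $B$. By Lemmas~\ref{le:alex} and~\ref{le:div} and Fatou's lemma,
\[
\int_BL_{\rm pt}\Phi\,d\nu\leq\liminf_{\delta\to0}\int_BL\Phi_\delta\,d\nu=0=\int_Bg\,d\nu.
\]
Hence, $y=x$ for almost every $x\in B$. By continuity, $\Phi=\varphi$ on $B$.

\emph{Step 3: $L_{\rm pt}\Phi\geq g$ almost everywhere in $\Omega$.} Let $x$ and $y$ be as in Step 1. The affine minorant $\ell(\cdot,y)$ of $\Phi$ agrees with $\Phi$ at $x$ and, by Step 2, at $y$. Therefore, $\Phi$ is affine on the segment joining these points. It follows that $e^\top Ge=0$ and $G=G_0$, so \eqref{eq:key} is the desired inequality.

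\emph{Step 4: the singular part.} By Lemma~\ref{le:alex} and Step 3, it suffices to prove that the measure $\tr(\Pi\nabla^2\Phi)$ is nonnegative on $\R^n$, since then so is its singular part. Let $(y^i)$ be a dense sequence in $B$ and put $\ell_i:=\ell(\cdot,y^i)$. The functions $\Psi_m:=\max_{i\leq m}\ell_i$ converge to $\Phi$ locally uniformly. The Hessian of $\Psi_m$ is a finite sum of terms of the form $ww^\top$ times a nonnegative measure on a hyperplane $\{\ell_i=\ell_j\}$, where $w$ is a unit normal of this hyperplane. By Step 2, the function $\ell_i-\ell_j$ is nonnegative at $y^i$ and nonpositive at $y^j$. Thus, the hyperplane meets $B$, and at each of its points
\[
w^\top\Pi(x)w=1-(w\cdot x)^2\geq0.
\]
Hence, $\tr(\Pi\nabla^2\Psi_m)\geq0$. Passing to the limit in the sense of distributions concludes the proof.
\end{proof}

\subsection{Comparison of Averages}

\begin{proposition}\label{pr:order}
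Let $P$ be balanced and let $q:\R^n\to\R$ be a smooth function which is convex on an open ball $\Omega\supset P$. Then
\[
\frac1{\nu(P)}\int_Pq\,d\nu\geq\frac1{\nu(B)}\int_Bq\,d\nu.
\]
\end{proposition}
\begin{proof}
By adding $\varepsilon|x|^2$ and letting $\varepsilon\to0$, we may assume that $q$ is strictly convex on $\Omega$. Let $c$ be the average of $q$ over $B$, put $g:=c-q$, and take $\Phi$ from Proposition~\ref{pr:sub}. For small $\delta$, the mollifications satisfy $(L\Phi)_\delta\geq g_\delta$ on $P$. The coefficients of $L$ are locally Lipschitz, $\nabla\Phi$ is bounded, and $\nabla^2\Phi$ is a locally finite measure. Hence, the norm of $L\Phi_\delta-(L\Phi)_\delta$ in $L^1(P)$ is $O(\delta)$. Since $\Phi_\delta$ is smooth and convex, Lemma~\ref{le:div} gives
\[
\int_Pg\,d\nu\leq\liminf_{\delta\to0}\int_PL\Phi_\delta\,d\nu\leq0.\qedhere
\]
\end{proof}

\begin{corollary}\label{cr:strict}
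Let $n\geq2$ and $D\neq0$. If $P$ is balanced, then
\[
\frac{\mu_D(P)}{\nu(P)}>\frac{\mu_D(B)}{\nu(B)}.
\]
\end{corollary}
\begin{proof}
The two sides are the averages of $h$ over $P$ and over $B$. Assume that $d_1>0$ and let $\psi(x):=x_1^2/2$. The polynomial
\[
L\psi=h(x)(1-x_1^2)-(n+1)(1+d_1)x_1^2
\]
depends only on the variables $x_i$ with $d_i>0$, and $h$ is strongly convex in these variables. Thus, for small $\varepsilon>0$, the function $q:=h+\varepsilon L\psi$ is convex on an open ball containing $P$. By Lemma~\ref{le:div} we have $\int_BL\psi\,d\nu=0$. Since $n\geq2$, the coordinate $x_1$ is nonconstant on some facet, so \eqref{eq:flux} gives $\int_PL\psi\,d\nu<0$. The result follows by applying Proposition~\ref{pr:order} to $q$.
\end{proof}

\section{The Volume Ratio Inequality}\label{sec:main}

In this section we prove the main theorem. Let $M_n$ be the supremum of $R(\mathcal C,A)$ over all admissible pairs in $\R^{n+1}$ with $A$ positive semidefinite, and let $M_n^s$ be the supremum over the symmetric ones. The simplex and the cube, with $D=0$, show that $M_n\geq\beta_n$ and $M_n^s\geq\sigma_n$. For $n=0$ and $n=1$ all volume ratios are $1$. We first describe the maximizers and then prove that they exist.

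\begin{proposition}\label{pr:rank}
Let $n\geq2$ and let $(\mathcal C,A)$ be admissible with $A$ positive semidefinite. If $R(\mathcal C,A)=M_n$, or if the pair is symmetric and $R(\mathcal C,A)=M_n^s$, then $A$ has rank one.
\end{proposition}
\begin{proof}
Take $(K,D)$ and $P$ from Proposition~\ref{pr:normal}. We must prove that $D=0$. The ball $B$ is the unique maximal ellipsoid of both $K$ and $P$, so the maximality of the ratio implies $K=P$.

First we prove that $P$ is balanced. Fix $j$ and a vector $w$ orthogonal to $u_j$. Let $P_t$ be obtained from $P$ by replacing its $j$-th inequality with $(u_j+tw)\cdot x\leq1$. For small $|t|$ this is a polytope, $P_t\to P$ as $t\to0$, and
\begin{equation}\label{eq:tilt}
\mu_D(P_t)=\mu_D(P)-t\int_{F_j}(w\cdot x)\rho(x)\,dS(x)+o(t).
\end{equation}
Let $E_t$ be the maximal ellipsoid of $(P_t,D)$. Every cluster point of $E_t$ as $t\to0$ is a possibly degenerate ellipsoid in $P$ of measure at least $\mu_D(B)$. By uniqueness, $E_t\to B$. Hence, the point $x_t\in E_t$ which maximizes $u_j\cdot x$ tends to $u_j$, and
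\[
u_j\cdot x_t\leq1-t\,w\cdot x_t=1+o(t).
\]
Thus, $E_t\subseteq\lambda_tP$ with $1\leq\lambda_t=1+o(t)$. Since $\rho$ is nonincreasing along rays from $0$, we obtain
\[
\mu_D(E_t)\leq\lambda_t^n\mu_D(E_t/\lambda_t)\leq\mu_D(B)+o(t).
\]
As $R(P_t,D)\leq R(P,D)$ for both signs of $t$, the integral in \eqref{eq:tilt} vanishes. This holds for all $w\perp u_j$, and $u_j\cdot(x-u_j)=0$ on $F_j$. Therefore, $P$ is balanced. In the symmetric case we also replace $-u_j$ with $-(u_j+tw)$. This keeps $P_t$ symmetric and doubles the linear term in \eqref{eq:tilt}, so the conclusion is the same.

Next we vary the form. Since $x^\top Dx/h=1-1/h$, we have
\begin{equation}\label{eq:scale}
\mu_{(1+t)D}(S)=\mu_D(S)-\frac{n+1}2\,t\,\big(\mu_D(S)-\nu(S)\big)+O(t^2),
\end{equation}
uniformly for measurable $S\subseteq P$. The maximal ellipsoid of $(P,(1+t)D)$ tends to $B$, again by uniqueness. Hence, by \eqref{eq:scale}, its measure is at most $\mu_{(1+t)D}(B)+o(t)$. Consequently,
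\[
\frac{R(P,(1+t)D)}{R(P,D)}\geq1+\frac{n+1}2\,t\left(\frac{\nu(P)}{\mu_D(P)}-\frac{\nu(B)}{\mu_D(B)}\right)+o(t).
\]
The left hand side is at most $1$ for both signs of $t$, so the bracket vanishes. By Corollary~\ref{cr:strict}, this is possible only if $D=0$.
\end{proof}

\begin{proposition}\label{pr:exist}
Let $n\geq2$. If $M_k<M_n$ for all $k<n$, then the supremum $M_n$ is attained. The same statement holds for the numbers $M_k^s$.
\end{proposition}
\begin{proof}
If $(\mathcal C,A)$ is admissible, then the quotient of the forms given by $A+\varepsilon{\rm I}$ and $A$ tends to $1$ uniformly on $\mathcal C\setminus\{0\}$ as $\varepsilon\to0$. Thus, $M_n$ is also the supremum over the pairs with $A$ positive definite. By Lemma~\ref{le:pos}, there are pairs $(K_i,D_i)$ with $R(K_i,D_i)\to M_n$, where $D_i$ is diagonal and $B\subseteq K_i\subseteq n^{3/2}B$. After passing to a subsequence and permuting the coordinates, we may assume that $K_i\to K$ and that $D_i=\diag(D_i',D_i'')$, where the $k\times k$ block $D_i'$ converges to some $D'$ and all diagonal entries of $D_i''$ tend to infinity. Here $0\leq k\leq n$.

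Let $S$ be a convex body whose interior meets $\R^k=\R^k\times\{0\}$. Substituting $x=(x',(D_i'')^{-1/2}\xi)$, we have
\[
\sqrt{\det D_i''}\;\mu_{D_i}(S)=\iint\frac{\mathbf 1_S\big(x',(D_i'')^{-1/2}\xi\big)}{(1+x'^\top D_i'x'+|\xi|^2)^{(n+1)/2}}\,dx'\,d\xi.
\]
By dominated convergence, the limit is $a\,\mu_{D'}(S\cap\R^k)$. Here $a:=\int_{\R^{n-k}}(1+|\xi|^2)^{-(n+1)/2}d\xi$, and $\mu_{D'}$ is the measure of dimension $k$, with the exponent $-(k+1)/2$. For $k=0$ it is a unit point mass.

Put $K':=K\cap\R^k$ and let $E'$ be an ellipsoid of $\R^k$ in the relative interior of $K'$. By adding short semi-axes we obtain an ellipsoid $E$ in the interior of $K$ with $E\cap\R^k=E'$. For $\varepsilon>0$ and large $i$ we have $E\subseteq K_i\subseteq(1+\varepsilon)K$. Therefore,
\[
M_n\leq\frac{\mu_{D'}((1+\varepsilon)K')}{\mu_{D'}(E')}.
\]
Letting $\varepsilon\to0$ and optimizing over $E'$, we conclude that $M_n\leq R(K',D')\leq M_k$. The assumption forces $k=n$, so $(K,D')$ is a maximizer. In the symmetric case the bodies $K_i$, $K$ and $K'$ are symmetric, and the same proof applies.
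\end{proof}

\begin{theorem}\label{th:main}
Let $n\geq2$ and let $A$ be a symmetric $(n+1)\times(n+1)$ matrix with at least one positive eigenvalue. The following two conditions are equivalent:
\begin{enumerate}
\item[(i)] The matrix $A$ is positive semidefinite;
\item[(ii)] $R(\mathcal C,A)\leq\beta_n$ for every proper cone $\mathcal C$ such that $(\mathcal C,A)$ is admissible.
\end{enumerate}
If they hold, then $R(\mathcal C,A)\leq\sigma_n$ for every symmetric admissible pair $(\mathcal C,A)$. If, in addition, $A$ has rank at least two, then both inequalities are strict.
\end{theorem}
\begin{proof}
We first prove by induction that $M_n=\beta_n$ and $M_n^s=\sigma_n$. This holds for $n\leq1$. Let $n\geq2$ and assume it for all $k<n$. By \eqref{eq:mono}, we have $M_k=\beta_k<\beta_n\leq M_n$. Proposition~\ref{pr:exist} gives a maximizer, and by Propositions~\ref{pr:normal} and~\ref{pr:rank} it is equivalent to a pair $(K,0)$. Since $\mu_0$ is the Lebesgue measure, Ball's theorem gives $M_n=R(K,0)\leq\beta_n$. In the same way, $M_n^s=\sigma_n$. Thus, (i) implies (ii) and the symmetric inequality. The strictness follows from Proposition~\ref{pr:rank}.

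Now assume that (i) fails. After a linear change of variables we have $A=\diag(D,1)$, where $D$ is diagonal and has a negative entry. By rescaling the corresponding coordinate, we may assume that $\tr D<0$. Let $\Delta$ be a regular simplex circumscribed about $B$. For small $t>0$, the pair $(\sqrt t\,\Delta,D)$ is admissible and equivalent to $(\Delta,tD)$. Uniformly for $S\subseteq\Delta$,
\[
\mu_{tD}(S)=\vol S-\frac{n+1}2\,t\int_Sx^\top Dx\,dx+O(t^2).
\]
The ball $B$ is the unique ellipsoid of largest Euclidean volume in $\Delta$. Hence, the maximal ellipsoids of $(\Delta,tD)$ tend to $B$, and their measure is $\mu_{tD}(B)+o(t)$. The Euclidean averages of $xx^\top$ over $\Delta$ and $B$ are $n{\rm I}/(n+2)$ and ${\rm I}/(n+2)$, respectively. Therefore,
\[
R(\Delta,tD)=\beta_n\Big(1-\frac{n^2-1}{2(n+2)}\,t\tr D+o(t)\Big),
\]
which exceeds $\beta_n$ for small $t>0$. Thus, (ii) fails.
\end{proof}

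\begin{corollary}\label{cr:sphere}
Let $n\geq2$. Every convex body $\mathcal K$ in an open hemisphere of $\Sp^n$ contains a spherical ellipsoid $\mathcal E$ with $\vol_{\Sp^n}(\mathcal K)<\beta_n\vol_{\Sp^n}(\mathcal E)$. If $\mathcal K$ is centrally symmetric, then $\beta_n$ can be replaced by $\sigma_n$. Neither constant can be lowered.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main} with $A={\rm I}$. For a convex body $K\subseteq\R^n$ we have $R(\varepsilon K,{\rm I})=R(K,\varepsilon^2{\rm I})\to R(K,0)$ as $\varepsilon\to0$. Taking for $K$ a simplex and a centered cube proves the last statement.
\end{proof}

As an application, we bound the solid angle of a system of linear inequalities by that of a small subsystem.

\begin{corollary}
Let $n\geq2$ and let $\mathcal C\subseteq\R^{n+1}$ be a proper cone defined by finitely many homogeneous linear inequalities. Then at most $n(n+3)/2$ of them define a proper cone $\mathcal C'$ with $V_{\rm I}(\mathcal C)\leq V_{\rm I}(\mathcal C')<\beta_nV_{\rm I}(\mathcal C)$.
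\end{corollary}
\begin{proof}
In the proof of Proposition~\ref{pr:normal}, each of the at most $n(n+3)/2$ points $(u_j,1)$ lies on the hyperplane of one of the inequalities, and this hyperplane is tangent to $\mathcal L$. Hence, $\cone(P)$ corresponds to a subsystem $\mathcal C'$ with the same maximal ellipsoidal cone $\mathcal E\subseteq\mathcal C$. Theorem~\ref{th:main} gives $V_{\rm I}(\mathcal C')<\beta_nV_{\rm I}(\mathcal E)$.
\end{proof}

\section{The Volume Ratio on the Hyperbolic Space}\label{sec:hyp}

Theorem~\ref{th:main}, applied to $A=-{\rm J}$, shows that the constant $\beta_n$ is not valid on $\Hy^n$. In this section we show that no larger constant is valid either.

\begin{proposition}
Let $n\geq2$. The ratio between the volume of a convex body of $\Hy^n$ and the largest volume of a hyperbolic ellipsoid contained in it can be arbitrarily large.
\end{proposition}
\begin{proof}
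We use the chart \eqref{eq:chart} with $A=-{\rm J}$, that is, the Klein model. Write $x=(\tanh s,\,y/\cosh s)$, where $s\in\R$, $y\in\R^{n-1}$ and $|y|<1$. The volume element becomes $(1-|y|^2)^{-(n+1)/2}ds\,dy$. Fix an integer $m\geq1$ and a number $r\geq1$, put $s_k:=(2k-1)r$, and define
\[
K:=\Big\{x:\ 0\leq s\leq2mr,\quad |y|\leq\min_{1\leq k\leq m}\frac{\cosh(s-s_k)}{2\cosh r}\Big\}.
\]
This set is convex, because $\cosh(s-s_k)/\cosh s$ is an affine function of $x_1$. On $K$ we have $|y|\leq1/2$. The points $0,r,2r,\ldots,2mr$ cut $K$ into $2m$ pieces of equal hyperbolic volume $v_r$. The first piece contains $\{0\leq s\leq1,\ |y|\leq1/6\}$, so $v_r$ is bounded away from zero.

Let $E\subseteq K$ be an ellipsoid, and let $[a,b]\subset(-1,1)$ be its projection onto the first axis. The Lebesgue measure $\omega(s)$ of its section at $s$, in the variable $y$, is a constant multiple of
\[
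\big[(\sinh s-a\cosh s)(b\cosh s-\sinh s)\big]_+^{(n-1)/2}.
\]
The product in the brackets has the form $c_0-c_1e^{2s}-c_2e^{-2s}$ with $c_1,c_2>0$, so it is concave. Put $\delta:=\kappa_{n-1}(2\cosh r)^{1-n}$. Then $\{s:\omega(s)>\delta\}$ is an interval, and it contains no $s_k$, since $\omega(s_k)\leq\delta$. The part of $K$ over this interval has volume at most $2v_r$. Therefore,
\[
\vol_{\Hy^n}(E)\leq2v_r+(4/3)^{(n+1)/2}\,2mr\delta,\qquad \vol_{\Hy^n}(K)=2mv_r.
\]
Since $r\delta\to0$ as $r\to\infty$, the volume ratio of $K$ exceeds $m/2$ for large $r$.
\end{proof}

\section{Final Remarks}\label{sec:fr}

It was observed in \cite{FNZ} that convex functions are more plentiful on the hyperbolic space than on the sphere. For the inner approximation of convex sets by ellipsoids the comparison goes the other way: the sphere is never worse than the worst Euclidean case, while the hyperbolic space can be arbitrarily bad.

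Two features of the proof explain why it gives the exact constant. The exponent $(n+1)/2$ in \eqref{eq:chart} makes the first order coefficient of $L$ linear, and the positive semidefiniteness of the form gives the inequality \eqref{eq:cs}. For the hyperbolic volume that inequality is reversed.

Our argument reduces the spherical inequality to Ball's theorem and does not give a new proof of the latter. It also concerns only inscribed ellipsoids. We do not know whether the sharp Euclidean bound for the smallest enclosing ellipsoid remains valid on the sphere.

\end{document}
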